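# Asymptotically Sharp Guarantees on the Sensitivity of a Ball Classifier in Nested Subgroups of Patients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classifier of Carè, Ramponi and Campi comes with a bound on its false-negative probability, computed from the number of "support" points. We determine how far this guarantee extends to all the subgroups "age at most $t$" at once. Suppose that at most half of the $n$ positive training points are support points. A subgroup containing $m$ of them can then be certified with a margin governed by $\ln(n/(m+1))$, a term that a validation set does not require. Conversely, in the worst case no function of the training set improves this margin to first order. The lower bound holds for the unmodified algorithm in the plane, with complexity parameter $c_1=1$, enough negative training points, and $m\le n^\alpha$ for any fixed $\alpha<1$. It rests on a construction that makes the algorithm execute an arbitrary finite search program on independent data. We also show that the support counts of a countable family of subgroups are reliable, with a relative accuracy that does not deteriorate with $n$, exactly when the family has finite Littlestone dimension.**

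***Index Terms*—Pattern recognition and classification; Statistical learning; Subgroup analysis; Lower bounds**

## I. Introduction

A classifier that supports a medical decision is seldom judged by one number. Its probability of error is first split into sensitivity and specificity, and these are then examined by age, weight, or time since onset. A good overall sensitivity is of little comfort if the missed patients are all young, and the relevant age limit is usually chosen after the data have been seen. In this paper we ask how accurately such statements can be guaranteed from the training set alone.

Our starting point is the algorithm of Carè, Ramponi and Campi, [10], a descendant of the Guaranteed Error Machine, [7]. It covers the feature space with balls of alternating labels. With $n$ positive training points, its false-negative probability is bounded, with confidence $1-\beta$, by a Beta quantile of level $\beta/n$ that depends on the number of support points. The division by $n$ comes from a union bound, and it puts a term $\ln n$ in the safety margin.

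For the overall risk this term is now known to be unnecessary. Stable compression schemes admit the bounds of [8], which are tight, [15], and their risk can be estimated at the same rate as the probability of a fixed event, [12]. The exact worst case for ordered decision rules is found in [6]. Extensions cover properties not used in the design, [9], and several criteria at once, [13]. These results suggest that support points are as informative as the errors on a validation set.

We show that for subgroups they are not, and we compute the loss. Consider all the subgroups "age at most $t$". If one of them contains no error on a validation set of $n$ positives, its probability of a miss is at most $\ln(1/\beta)/n$. From the training set, the worst-case guarantee for a subgroup without support points is $(1+o(1))\ln n/n$. For a subgroup with $m$ support points, $\ln n\ll m\le n^\alpha$ with $\alpha<1$, the margin over $m/n$ is $(1+o(1))\sqrt{2m\ln(n/m)}/n$. The upper bounds require that at most half of the positives be support points. The lower bounds are proved in the plane, for $c_1=1$ and sufficiently many negatives.

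The tightness results in [6], [15] concern bounds that depend on the support count, and use decision rules built for the purpose. Here the algorithm is given, and the lower bound applies to *every* function of the training set, including any resampling or bias-correction method.

Several ideas are borrowed. A logarithmic loss of the same kind occurs in online learning against smoothed adaptive adversaries, [14], and the Littlestone dimension is known to govern sampling against an adaptive adversary, [1], [5]. Our two-type comparison is related to sparse mixture detection, [11], and to the winner's curse, [2]. In our problem, however, the data are independent and all of them are visible to the statistician. The adaptivity has to be produced by the geometry of the balls.

## II. The setting and the main results

Each patient has features $\mathbf x\in\mathbb R^d$, a label $y\in\{0,1\}$, and a covariate $z\in\mathcal Z$, which may be a function of $\mathbf x$. Let $\mathsf P_0,\mathsf P_1$ be the laws of $(\mathbf x,z)$ given $y=0$ ("negatives") and $y=1$ ("positives"). Under both, $\mathbf x$ has a density, so ties between distances can be ignored. As in the proof in [10], we condition throughout on the class sizes: the training set consists of $N_0$ draws from $\mathsf P_0$ and $n$ draws from $\mathsf P_1$, all independent.

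Fix positive integers $c_0,c_1$ and an initial pair $(\mathbf x^*,y^*)$.

**Algorithm A** ([10])

1) Start with center $\mathbf x^*$ and label $y=y^*$.
2) Grow an open ball about the center until its boundary reaches the $c_{1-y}$-th nearest remaining point of label $1-y$. If there is no such point, take the ball $\mathbb R^d$. Give the ball the label $y$.
3) Add to the support set $\mathscr S_{1-y}$ the remaining points of label $1-y$ in the ball or on its boundary. Remove all points inside the ball.
4) Unless the ball is $\mathbb R^d$, return to 2) with the boundary point as center and with label $1-y$.

The prediction $\hat y(\mathbf x)$ is the label of the first ball containing $\mathbf x$. We discuss sensitivity; exchanging the labels gives the statements for specificity. For a subgroup $G\subseteq\mathcal Z$ put

$$V(G)=\mathsf P_1[\hat y(\mathbf x)=0,\ z\in G],\qquad \mathbf k(G)=\operatorname{card}\{(\mathbf x,z)\in\mathscr S_1: z\in G\},$$

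and let $\mathbf k=\mathbf k(\mathcal Z)$. The sensitivity in $G$ is $1-V(G)/\mathsf P_1[z\in G]$, and only $V(G)$ involves the classifier. For real $z$ we write $V(t)$ and $\mathbf k(t)$ when $G=(-\infty,t]$.

For $m,r>0$ let $\Delta(m,r)$ be the positive solution of

$$\Delta-m\ln(1+\Delta/m)=r,$$

and let $\Delta(0,r)=r$. This is the Chernoff margin for a Poisson count $m$ at level $e^{-r}$. It is increasing in both arguments and homogeneous of degree one, and

$$\max\{r,\sqrt{2mr}\}\le\Delta(m,r)\le r+\sqrt{2mr}.\tag{1}$$

Finally, put $L_m=\ln\frac{n}{m+1}$.

**Theorem 2.1:** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending on $\gamma$ only, with the following property. Let $z$ be real, $n\ge2$ and $\beta\in(0,1)$. With probability at least $1-\beta$, either $\mathbf k>n/2$, or

$$nV(t)\le \mathbf k(t)+(1+\gamma)\,\Delta\Big(m,\ L_m+\ln\tfrac1\beta+C_\gamma\Big)\tag{2}$$

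for all $t\in\mathbb R$ and all integers $m$ with $\mathbf k(t)\le m\le n/2$. □

Call *certificate* any measurable rule that maps the whole training set to a function $\bar V(\cdot)$ such that, for all $\mathsf P_0,\mathsf P_1$, the event "$V(t)\le\bar V(t)$ for all $t$" has probability at least $1-\beta$. Theorem 2.1 provides one, if we set $\bar V=1$ when $\mathbf k>n/2$. Our main result says that every certificate must sometimes spend almost the full margin in (2) on a subgroup that needs almost none of it.

**Theorem 2.2:** Let $d=2$, $c_1=1$, $y^*=0$. Fix $c_0$, $\mathbf x^*$, $\beta\in(0,1)$ and $\gamma\in(0,1/4)$. Let $n\to\infty$, and let the integers $m=m(n)\ge0$ satisfy $L_m/\ln\ln n\to\infty$. Assume $N_0\ge(m+1)n$; if $m+1=n^{o(1)}$, then $N_0\ge n$ suffices. Write $\Delta=\Delta(m,L_m)$.

For every sequence of certificates there are distributions, depending on $n$, under which with probability at least

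$$\max\big\{\gamma(1-\beta)^2/8,\ 1-3\beta^{\gamma/3}\big\}-o(1)\tag{3}$$

some $t$ with $\mathsf P_1[z\le t]\ge1/2$ satisfies

$$\mathbf k(t)\le m,\qquad nV(t)\le m+2\gamma\Delta,\qquad n\bar V(t)\ge m+(1-2\gamma)\Delta.\tag{4}$$
□

The maximum in (3) is positive for every $\beta$ and tends to one as $\beta\to0$. The choice $c_1=1$ is the one made in nearly all the experiments of [10].

In the proof of Theorem 2.2 there are many support points outside the subgroup. One may therefore hope that the counts $\mathbf k(G)$ have an accuracy controlled by $\mathbf k$ alone. This depends on the family of subgroups.

Consider a complete binary tree whose internal nodes carry elements of $\mathcal Z$, each with two outgoing edges marked "in" and "out". A family $\mathcal G$ *shatters* the tree if every path from the root agrees with some $G\in\mathcal G$. The *Littlestone dimension* of $\mathcal G$ is the supremum of the depths of shattered trees. By bisection, it is infinite for the rational thresholds.

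**Theorem 2.3:** Let $\mathcal G$ be a countable family of measurable subgroups and let $\gamma\in(0,1)$.

a) If $\mathcal G$ has Littlestone dimension $D<\infty$, there is $k^*$, depending only on $D$ and $\gamma$, such that the event
$$k^*\le\mathbf k\le n/2\quad\text{and}\quad\sup_{G\in\mathcal G}|nV(G)-\mathbf k(G)|>\gamma\mathbf k$$
always has probability at most $\gamma$.

b) Let the dimension be infinite, and let $d=2$, $c_1=1$, $y^*=0$. For every sufficiently large $k$, and then all sufficiently large $n$ and $N_0$, there are distributions under which, with probability at least $1-\gamma$, we have $\mathbf k=k$ and some $G\in\mathcal G$ satisfies
$$\mathbf k(G)=0,\qquad nV(G)\ge(1-\gamma)k,\qquad nV(\mathcal Z\setminus G)\le\gamma.$$
□

Thus all the support points can be older than some age while almost all the missed patients are younger.

## III. Proofs of the theorems

### A. One subgroup

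The first lemma uses a Wald-type identity of the kind known for stopping sets, [17].

**Lemma 3.1:** Given the negatives, an event that is determined by $\mathscr S_1$ and contained in $\{\mathbf k\le n/2\}$ has at most twice the probability it would have if the positives formed a Poisson process of intensity $n\mathsf P_1$. Moreover, for fixed $G$, $m\ge0$ and $r>0$, each of the events

$$\mathbf k\le n/2,\quad \mathbf k(G)\le m,\quad nV(G)-\mathbf k(G)>\Delta(m,r),\tag{5}$$

$$\mathbf k\le n/2,\quad nV(G)-\mathbf k(G)>\sqrt{2nr\,\mathsf P_1[z\in G]}\tag{6}$$

has probability at most $2e^{-r}$.

*Proof:* Fix the negatives. For a finite set $T$ of positives, let $S(T)$ be its support set and $E(T)$ the region labelled 0. A positive outside $S(T)$ is removed by a ball of label 1, and deleting it changes no ball. Conversely, adding positives outside $E(T)$ almost surely changes no ball. Hence, for $I\subseteq T$, we have $S(T)=I$ if and only if $S(I)=I$ and $T\setminus I$ avoids $E(I)$. In that case $E(T)=E(I)$.

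On the $k$-tuples $I$ with $S(I)=I$, the support set therefore has density

$$\frac{n!}{(n-k)!}(1-v)^{n-k},\qquad v=\mathsf P_1[E(I)],$$

with respect to $\mathsf P_1^k/k!$. For a Poisson process of intensity $ne^f\mathsf P_1$, with $f$ bounded, the density is

$$n^k\exp\Big(\sum_I f-n\int_{E(I)}e^f\,d\mathsf P_1\Big).\tag{7}$$

For $f=0$, the ratio of the first density to the second is largest at $v=k/n$. There it is at most $\sqrt{n/(n-k)}$, because $j!\,e^j/j^{j+1/2}$ decreases in $j$. This proves the first claim.

Since (7) has total mass one for every $f$, we get

$$\mathsf E\Big[1_{\{\mathbf k\le n/2\}}\exp\Big(\sum_{\mathscr S_1}f-n\int_{\{\hat y=0\}}(e^f-1)\,d\mathsf P_1\Big)\Big]\le2.$$

Take $f=\ln(1-\theta)1_G$. The exponent is

$$\theta\,(nV(G)-\mathbf k(G))+(\theta+\ln(1-\theta))\,\mathbf k(G).$$

For $m>0$ and $\theta=\Delta(m,r)/(m+\Delta(m,r))$, it exceeds $r$ on (5), and Markov's inequality applies. For $m=0$, let $\theta\uparrow1$.

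With $f=-\theta1_G$ and $\theta>0$, the exponent is at least $\theta(nV(G)-\mathbf k(G))-\theta^2n\mathsf P_1[z\in G]/2$. Optimizing $\theta$ gives the claim for (6). □

### B. Proof of Theorem 2.1

By the randomized probability integral transform, we may assume that $z$ is uniform on $(0,1)$ under $\mathsf P_1$. Put $\delta=\gamma/11$.

Group the integers $0\le m\le n/2$ according to $i=\lfloor L_m/\delta\rfloor$, and let $m_i$ be the largest member of group $i$. The integer $0$ is alone in its group, and every $m$ in group $i$ satisfies

$$m_i+1\le e^\delta(m+1),\qquad m\le m_i\le(1+4\delta)m.$$

Let $j_i$ be the smallest integer with $n2^{-j_i}\le\delta^2(m_i+1)$, and define

$$r_i=\ln\frac{2^{j_i+2}(i+1)(i+2)}{\beta},\qquad s_j=\ln\frac{4^{j+1}}\beta.$$

For each nonempty group, apply (5) with $m_i,r_i$ to the $2^{j_i}$ intervals $(0,l2^{-j_i}]$. For each $j\ge1$, apply (6) with $s_j$ to the $2^j$ dyadic intervals of length $2^{-j}$. Each of the two families of events has total probability at most $\beta/2$. Suppose that none of them occurs and that $\mathbf k\le n/2$.

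Let $\mathbf k(t)\le m$, with $m$ in group $i$. Up to a single point, which can only increase $\mathbf k(t)$, the interval $(0,t]$ is the disjoint union of some $(0,l2^{-j_i}]$ and at most one dyadic interval of each level $j>j_i$. Therefore

$$
\begin{aligned}
nV(t)-\mathbf k(t)&\le\Delta(m_i,r_i)+\sum_{j>j_i}\sqrt{2n2^{-j}s_j}\\
&\le\Delta(m_i,r_i)+3.5\,\delta\sqrt{(m_i+1)(s_{j_i}+5)},
\end{aligned}\tag{8}
$$

where we used Jensen's inequality with weights proportional to $2^{-j/2}$.

Put $\bar r=L_m+\ln(1/\beta)+C_\gamma$. We have $2^{j_i}\le2\delta^{-2}e^{L_m}$ and $i\le L_m/\delta$. So a sufficiently large $C_\gamma\ge1$ ensures $r_i\le(1+4\delta)\bar r$ and $s_{j_i}+5\le2\bar r$. By homogeneity, the first term in (8) is at most $(1+4\delta)\Delta(m,\bar r)$. By (1), the second is at most $7\delta\sqrt{(m+1)\bar r}\le7\delta\Delta(m,\bar r)$. This proves (2). □

### C. Programming the balls

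A *program* with $K\ge2$ steps consists of:

- integers $M,U\ge1$ and disjoint finite sets of states $\Sigma_1=\{\sigma_1\},\Sigma_2,\dots,\Sigma_K$;
- an address $s(\sigma)\in\{1,\dots,M\}$ for each state;
- transitions $\phi:\Sigma_j\times\{1,\dots,U\}\to\Sigma_{j+1}$ for $j<K$.

The program inspects *cells* $Q(j,s,u)$, with $j\le K$, $s\le M$, $u\le U$, each of which is empty or occupied. At step $j$ it finds the smallest $u=u_j$ for which $Q(j,s(\sigma_j),u)$ is occupied, and moves to $\sigma_{j+1}=\phi(\sigma_j,u_j)$. We say that this cell is *hit*, and that the cells $Q(j,s(\sigma_j),u)$ with $u<u_j$ are *passed*.

**Lemma 3.2:** Let $d=2$, $c_1=1$, $y^*=0$. For every program there are disjoint discs $Q(j,s,u)$, the cells, and $R(j,\sigma,u)$ for $j<K$, $\sigma\in\Sigma_j$, $u\le U$, the *relays*, with the following property. Suppose that all positives lie in cells, all negatives lie in relays, every relay contains at least $c_0$ negatives, and $u_1,\dots,u_K$ exist. Then:

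1) $\mathscr S_1$ consists of one point from each hit cell.
2) Passed cells are labelled 0. Cells that are neither passed nor hit are labelled 1.
3) In the cell hit at step $j$, label 0 goes exactly to the points that are nearer to a certain center than all the positives of that cell. This center depends only on the training points in discs with first index less than $j$.

*Proof:* We first construct points in place of discs. Call the points with first index $j$ *stage $j$*. An *entry* of stage $j$ with state $\sigma$ is a relay $R(j-1,\sigma',u')$ with $\phi(\sigma',u')=\sigma$. The entry of stage 1 is $\mathbf x^*$. For each entry $\mathbf a$ of stage $j$ with state $\sigma$, and each $\mathbf p=Q(j,s(\sigma),u)$, we require the following.

(i) The open ball centered at $\mathbf a$ with $\mathbf p$ on its boundary contains all earlier stages and the cells $Q(j,s(\sigma),u')$, $u'<u$. Apart from $\mathbf p$, the other cells of stage $j$ and all later stages lie strictly outside it. No relay is on its boundary.

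(ii) If $j<K$, then $R(j,\sigma,u)$ is the unique nearest point to $\mathbf p$ among the relays of stage $j$ outside that ball. The open ball centered at $\mathbf p$ with this relay on its boundary contains all cells of stage $j$. All later stages lie strictly outside it.

Give the states distinct codes $w(\sigma)\in(s(\sigma),s(\sigma)+1/4)$. We place the stages in order. The induction hypothesis is that, for some orthogonal axes and unit of length, every entry of stage $j$ has second coordinate equal to the code of its state. For $j=1$ this is only a choice of origin.

In these coordinates define

$$\tau(\sigma,u)=w(\sigma)+\sqrt{M^2+(w(\sigma)-s(\sigma))^2+\epsilon u}.$$

At $\epsilon=0$, this number lies in $(s(\sigma)+M,\,s(\sigma)+M+1/2)$, and for a given address it increases strictly with $w(\sigma)$. So $\tau$ is injective for some $0<\epsilon<1/(2U)$. Take $\eta>0$ smaller than all gaps between its values. For large $X$ put

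$$Q(j,s,u)=\Big(X+\frac{\epsilon u}{2X},\ s\Big),\qquad R(j,\sigma,u)=\Big(X-\frac{M^2}{2X},\ \tau(\sigma,u)+\eta\Big).$$

Let $\mathbf a=(x_0,w)$, with $w=w(\sigma)$. After subtracting $(X-x_0)^2$, and up to $O(1/X)$, the squared distance from $\mathbf a$ is

$$\epsilon u+(s-w)^2\ \text{ to }Q(j,s,u),\qquad (w'-w)^2-M^2\ \text{ to a relay at height }w'.$$

The first expression increases with $u$. It is below $9/16$ for $s=s(\sigma)$, and above $9/16$ for every other $s$. All relays have $w'>M+1>w$. So, for large $X$, a relay is strictly inside the ball in (i) if $w'<\tau(\sigma,u)$, and strictly outside otherwise.

The lowest relay outside is thus $R(j,\sigma,u)$. The relays lie on one vertical line and are higher than all cells, so this relay is also the nearest one to $\mathbf p$. Its distance from $\mathbf p$ exceeds $M$, while any two cells of the stage are less than $M$ apart. The requirements that relate stage $j$ to earlier stages also hold for large $X$.

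All requirements are strict inequalities, and there are finitely many. They survive if we shift each $R(j,\sigma,u)$ horizontally by $\zeta\,w(\phi(\sigma,u))$, with $\zeta>0$ small. Now take the original line of the relays as first axis, and $\zeta$ as unit of length. The induction hypothesis then holds for stage $j+1$. After stage $K$, replace the points by discs so small that the inequalities hold for all choices of points in them.

Suppose Algorithm A is about to grow a ball of label 0 from an entry with state $\sigma_j$, with the earlier cells covered and the stages from $j$ on untouched. By (i), the ball covers the passed cells, stops at the nearest positive of the hit cell, and removes all negatives of earlier stages. By (ii), the next ball has label 1, covers the cells of stage $j$, and stops in $R(j,\sigma_j,u_j)$, which is an entry with state $\sigma_{j+1}$. At stage $K$ no negatives remain, and the ball of label 1 is $\mathbb R^2$. The three claims follow. □

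### D. Proof of Theorem 2.2

The program will scan blocks of decreasing age until it meets one with few positives. The data will not reveal whether that block has small probability or was undersampled.

We use two published facts. First, $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within total variation distance $p$, [3]. Second, if $Y\sim\mathrm{Bin}(H,\lambda/H)$ and $m\le\lambda<H$, then

$$\Phi(-\sqrt{2A})\le\mathsf P[Y\le m]\le e^{-A},\qquad A=\int_m^\lambda\frac{x-m}{x(1-x/H)}\,dx.\tag{9}$$

Here $\Phi$ is the standard normal distribution function, and $A/H$ is the relative entropy of Bernoulli$(m/H)$ with respect to Bernoulli$(\lambda/H)$. The upper bound is Chernoff's, and the lower bound is from [16].

*Step 1: the distributions.* Write $L=L_m$ and put

$$\lambda_a=m+(1-\gamma)\Delta,\qquad\lambda_b=m+\gamma\Delta,$$

$$H=(m+1)\lceil\ln n\rceil^3,\qquad B=\lceil e^{(1-\gamma/2)L}\rceil,\qquad K=BH.$$

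Let $h_a=-\ln(1-\lambda_a/H)$ and $h_b=-\ln(1-\lambda_b/H)$. By (1) and the assumption on $L$,

$$\lambda_a/H\to0,\qquad\Delta^2/H\to0,\qquad m/\Delta^2\to0,\qquad n/K\ge e^{\gamma L/3}\gg\ln n.\tag{10}$$

The program has $M=3$, $U=2$, and $K$ steps divided into $B$ blocks of $H$ steps. It begins with address 1, and counts, up to $m+1$, the steps of the current block with $u_j=1$. If a block ends with a count of at most $m$, it uses address 2 from then on. At most $m+3$ states per step are needed.

Apply Lemma 3.2. Call the cells $Q(j,1,1)$ *probes*, the cells $Q(j,1,2)$ and $Q(j,2,1)$ *stoppers*, and $Q(1,3,1)$ the *reservoir*. For a vector of types $\omega\in\{a,b\}^B$, define $\mathsf P_1$ as follows:

- each probe of block $i$ has probability $h_{\omega_i}/n$ and covariate $t_i=1/(i+1)$;
- two thirds of the remaining probability go to the reservoir, with $z=0$;
- one third is shared equally by the stoppers, with $z=1$.

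Let $\mathsf P_0$ give equal probabilities to the relays, with $z=0$. All laws are uniform within each disc.

The probes have total probability $o(1)$, so $\mathsf P_1[z\le t_i]\ge1/2$ for all $i$. There are $2K$ stoppers and at most $2K(m+3)$ relays. By (10) and either assumption on $N_0$, each has an expected number of points much larger than $\ln n$. Hence the hypotheses of Lemma 3.2 fail with probability $o(1)$, uniformly in $\omega$, and we disregard this event.

By [3], at a further cost $o(1)$ in total variation, we may let the probes contain independent Poisson numbers of points with means $h_{\omega_i}$. The sample is then completed to size $n$ by a rule that does not depend on $\omega$.

*Step 2: the selected block.* The number $Y_i$ of occupied probes in block $i$ has law $\mathrm{Bin}(H,\lambda_{\omega_i}/H)$. Fix $q\in(0,1)$. Draw the types independently, with a common law chosen so that $\mathsf P[\omega_i=b\mid Y_i\le m]=q$. Let $J$ be the first $i$ with $Y_i\le m$.

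By convexity, $\int_m^{\lambda_a}(1-m/x)\,dx\le(1-\gamma)L$. So (9) gives $\mathsf P[Y_i\le m]\ge e^{-(1-\gamma+o(1))L}$, and $J$ exists with probability $1-o(1)$. Given that it exists, $\omega_J=b$ with probability $q$. Let $\mathsf M_a,\mathsf M_b$ be the conditional laws given $\omega_J=a$ and $\omega_J=b$, and let $\mathsf E_b$ denote expectation under $\mathsf M_b$.

Let $W$ be the sum, over the probes of block $J$, of the fractions of area labelled 0. Both $J$ and $W$ are functions of the training set. The reservoir and the later probes are labelled 1, so

$$\mathbf k(t_J)=Y_J\le m,\qquad nV(t_J)=h_{\omega_J}W,\qquad W\ge H-m.\tag{11}$$

For $1\le y\le m$, the ratio of the $\mathrm{Bin}(H,\lambda_b/H)$ probabilities at $y-1$ and at $y$ is at most $m/\lambda_b$. Therefore

$$\mathsf M_b[m-Y_J\ge l]\le(m/\lambda_b)^l,\qquad l=1,2,\dots\tag{12}$$

*Step 3: the true error under $\mathsf M_b$.* Call *pattern* the set of all occupied probes. Given the numbers of points in all discs, claim 3) of Lemma 3.2 shows that the fractions labelled 0 in the hit probes are independent. For a probe with $l$ points, the fraction is the minimum of $l$ uniform variables.

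Hence, given the pattern, each empty probe of block $J$ contributes $h_b$ to $nV(t_J)$. The occupied ones contribute independent unit exponentials conditioned to be less than $h_b$, with mean $1-h_b/(e^{h_b}-1)$. So $nV(t_J)$ has conditional variance at most $m$, and conditional mean

$$Y_J+\frac{Hh_b}{\lambda_b}(\lambda_b-Y_J).$$

Now $Hh_b/\lambda_b\to1$, and (12) gives $\mathsf E_b[m-Y_J]\le m/(\gamma\Delta)=o(\Delta)$. Together with (10), this yields

$$nV(t_J)=\lambda_b+o(\Delta)\quad\text{in }\mathsf M_b\text{-probability}.\tag{13}$$

*Step 4: comparing the two types.* Under both $\mathsf M_a$ and $\mathsf M_b$, the contents of block $J$ are independent of $J$ and of the other blocks, and the latter have the same joint law. Put

$$\rho=\frac{\lambda_b(H-\lambda_a)}{\lambda_a(H-\lambda_b)},\qquad\xi=\rho^{\,m-Y_J}\in(0,1],\qquad\kappa=\mathsf E_b[\xi].$$

The likelihood ratio of $\mathsf M_a$ to $\mathsf M_b$ on patterns is $\xi/\kappa$.

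For $m\ge1$, concavity gives $\ln(\lambda_b/m)\ge\gamma\ln(\lambda_a/m)$. Once $\lambda_a/H\le\gamma$, it follows that

$$\ln\frac1\rho=\int_{\lambda_b}^{\lambda_a}\frac{dx}{x(1-x/H)}\le\frac{\ln(\lambda_a/\lambda_b)}{1-\gamma}\le\frac1\gamma\ln\frac{\lambda_b}m.$$

So $m/\lambda_b\le\rho^\gamma$, which is also true for $m=0$. By (12),

$$\mathsf M_b[\xi\le x]\le x^\gamma\quad(0<x<1),\qquad\text{hence}\qquad\kappa\ge\frac\gamma{1+\gamma}\ge\frac\gamma2.\tag{14}$$

Given the pattern, the two laws of the training set differ only through the numbers of points in the at most $m$ occupied probes of block $J$. These are independent Poisson variables conditioned to be positive. For one probe, the $\chi^2$-divergence of type $b$ from type $a$ satisfies

$$1+\chi^2=\frac{(e^{h_b^2/h_a}-1)(e^{h_a}-1)}{(e^{h_b}-1)^2}\le e^{(h_a-h_b)^2/h_a},$$

because $s\mapsto\ln(1-\exp(-e^s))$ is concave. Also $m(h_a-h_b)^2/h_a\le4\Delta^2/H\to0$, since $h_a\ge m/H$ and $h_a-h_b\le2\Delta/H$. The two conditional laws are therefore within total variation distance $o(1)$, uniformly in the pattern. For every event $F$ determined by the training set, we conclude that

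$$\mathsf M_a[F]=\mathsf E_b[\xi1_F]/\kappa+o(1).\tag{15}$$

*Step 5: the certificate.* Let $F=\{n\bar V(t_J)<h_aW\}$. By (11), the certificate fails whenever $F$ occurs and $\omega_J=a$. It has confidence $1-\beta$ for each $\omega$, so (15) gives

$$\mathsf E_b[\xi1_F]\le\frac{\kappa\beta}{1-q}+o(1).\tag{16}$$

We use (16) in two ways. With $q=(1-\beta)/2$,

$$q\,\mathsf M_b[F^c]\ge q\,\mathsf E_b[\xi1_{F^c}]\ge q\kappa\,\frac{1-\beta}{1+\beta}-o(1)\ge\frac{\gamma(1-\beta)^2}8-o(1).$$

With $1-q=x=\beta^{1/3}$, (14) gives $\mathsf M_b[F]\le x^\gamma+\mathsf E_b[\xi1_F]/x\le x^\gamma+x+o(1)$, whence

$$q\,\mathsf M_b[F^c]\ge1-3\beta^{\gamma/3}-o(1).$$

For the better choice of $q$, the event $F^c\cap\{\omega_J=b\}$ thus has probability at least (3). On this event,

$$n\bar V(t_J)-nV(t_J)\ge(h_a-h_b)W\ge(H-m)\ln\frac{H-\lambda_b}{H-\lambda_a}\ge\lambda_a-\lambda_b.$$

By (11) and (13), conclusion (4) holds there with $t=t_J$, except with probability $o(1)$. These probabilities are averages over $\omega$, so some fixed $\omega$ attains (3). This concludes the proof. □

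### E. Proof of Theorem 2.3

*Part a).* We follow the double-sampling approach of [1]. By Lemma 3.1, at the cost of a factor 2 we may let the positives be a Poisson process. Add an independent "ghost" copy of it. Let $\mathbf k'(G)$ count the ghosts with $\hat y=0$ and $z\in G$, and put $\mathbf k'=\mathbf k'(\mathcal Z)$. Given the training set, $\mathbf k'(G)$ is Poisson with mean $nV(G)$.

Given the negatives and the union of the two processes, each point is real or ghost according to a fair sign. Run Algorithm A, revealing a sign only when a growing ball of label 0 reaches a point not yet covered. This produces signs $\epsilon_i$ and covariates $z_i$, each $z_i$ being determined by the earlier signs, and

$$\mathbf k(G)-\mathbf k'(G)=\sum_{i\le\mathbf k+\mathbf k'}\epsilon_i1_G(z_i).$$

After the run ends, continue with fresh signs and a constant covariate.

By [4], for each $l$ there are at most $(l+1)^D$ rules, each computing a bit from $z_1,\dots,z_i$, such that on every sequence of length $l$ every $G\in\mathcal G$ is reproduced by one of them. Add the constant rule 1. By Azuma's inequality, the event that $\mathbf k+\mathbf k'\ge k^*$ and

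$$|\mathbf k(G)-\mathbf k'(G)|>\gamma(\mathbf k+\mathbf k')/8\quad\text{for some }G\in\mathcal G\cup\{\mathcal Z\}\tag{17}$$

has probability at most $\pi^*=\sum_{l\ge k^*}4(l+1)^De^{-\gamma^2l/128}$.

Now fix a training set with $\mathbf k\ge k^*$ and $|nV(G)-\mathbf k(G)|>\gamma\mathbf k$ for some $G$. For large $k^*$, Chebyshev's inequality gives the following with conditional probability at least $1/2$:

- if $nV(\mathcal Z)\le2\mathbf k$, then $\mathbf k'\le3\mathbf k$ and $|\mathbf k'(G)-nV(G)|\le\gamma\mathbf k/2$;
- if $nV(\mathcal Z)>2\mathbf k$, then $\mathbf k'\ge3\mathbf k/2$.

In both cases (17) holds. The probability in a) is thus at most $4\pi^*$, which is below $\gamma$ for large $k^*$.

*Part b).* We make the balls carry out a version of the bisection strategy of [5]. Put $h=\gamma/k$, choose $U$ with $ke^{-Uh}\le\gamma/3$, and take a shattered tree of depth $kU$.

The program has $k$ steps. Its states are nodes of the tree, starting from the root, and different states of a step have different addresses. For the state $\sigma$, cell $u$ carries the covariate of the node reached from $\sigma$ by $u-1$ edges "in". If this cell is hit, the next state is the "out" child of that node.

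Apply Lemma 3.2. Give each of these cells probability $h/n$, and put the remaining probability at an address that is never used. Spread $\mathsf P_0$ equally over the relays. Their number does not depend on $N_0$, so for large $N_0$ they all contain at least $c_0$ negatives with probability close to one.

As $n\to\infty$, the cell counts converge to independent Poisson variables with mean $h$. In the limit we may write $u_j=\lceil E_j/h\rceil$, with $E_j$ independent unit exponentials. All $u_j$ are at most $U$ except with probability at most $\gamma/3$.

Some $G\in\mathcal G$ agrees with the path followed in the tree. It contains the covariates of all passed cells and of no hit cell. Hence $\mathbf k=k$, $\mathbf k(G)=0$, $nV(\mathcal Z\setminus G)\le kh=\gamma$, and

$$nV(G)=h\sum_j(u_j-1)\ge\sum_jE_j-\gamma.$$

For large $k$, this is at least $(1-\gamma)k$ with probability at least $1-\gamma/3$. □

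## IV. Comparison with other guarantees

### A. A validation set

Suppose that $n$ fresh positives are available. Fix $m$ and put $\lambda=m+\Delta(m,\ln(1/\beta))$. The subgroups with $nV(t)>\lambda$, if there are any, are nested, so their intersection $G$ has $nV(G)\ge\lambda$. By (9), with probability at least $1-\beta$ it contains more than $m$ missed validation patients. So all subgroups with at most $m$ validation misses satisfy $nV(t)\le\lambda$, and $\lambda$ does not depend on $n$.

Now use $\lceil m+3\gamma\Delta\rceil$ in place of $m$. For the subgroup in (4), this procedure certifies $nV(t)\le m+(3\gamma+o(1))\Delta$ with conditional probability tending to one. The training-set certificate reports at least $m+(1-2\gamma)\Delta$.

For one subgroup fixed in advance, (5) gives the margin $\Delta(m,\ln(2/\beta))$ from the training set, provided $\mathbf k\le n/2$. The logarithm therefore appears only when the data are reused *and* the age limit is left free.

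### B. The original Beta quantile

The function $\varepsilon_1$ of [10] is determined by $\mathsf P[\mathrm{Bin}(n,\varepsilon_1(m+1))\le m]=\beta/n$. For fixed $\beta$ and $m=o(n)$, (9) gives

$$n\varepsilon_1(m+1)=m+(1+o(1))\,\Delta(m,\ln n).$$

When $m+1=n^{o(1)}$, this agrees to first order with Theorems 2.1 and 2.2. The division of $\beta$ by $n$, which is superfluous for the overall risk, is thus the right correction for nested subgroups. When $m=n^\alpha$ with $0<\alpha<1$, the margin can be multiplied by $\sqrt{1-\alpha}+o(1)$, and under the hypotheses of Theorem 2.2 by no smaller constant.

### C. An explicit bound

Apply (5) for all $m\ge0$ at the $n$ quantiles of order $i/n$ of the transformed covariate. With confidence $1-\beta$, either $\mathbf k>n/2$ or

$$nV(t)\le\mathbf k(t)+1+\Delta\Big(\mathbf k(t),\ \ln\frac{2n(\mathbf k(t)+1)(\mathbf k(t)+2)}\beta\Big)\quad\text{for all }t.$$

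For $n=240$ and $\beta=10^{-3}$, a subgroup without support points gets $V(t)\le6.2\%$. A subgroup without misses on a validation set of the same size gets $2.9\%$. Theorem 2.2 is asymptotic and does not assert optimality at this sample size.

## V. Conclusions

The sensitivity guarantee of [10] extends to all nested subgroups at once, without validation data, when at most half of the positives are support points. The price is a term $\ln(n/(m+1))$ in the margin. In the range covered by Theorem 2.2, no use of the training set lowers this price to first order.

The distributions that force it are highly structured and depend on $n$, so better guarantees may be available under regularity assumptions. We have not proved the lower bound for $c_1>1$, or for polynomially large $m$ with balanced classes. It also remains open whether a certificate that looks beyond the support counts can avoid the failure in Theorem 2.3 b).

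## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Proc. STOC*, 2021.

[2] I. Andrews, T. Kitagawa, and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 139(1):305–358, 2024.

[3] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. COLT*, 2009.

[5] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *Proc. PODS*, 2020.

[6] G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[7] M. C. Campi. Classification with guaranteed probability of error. *Machine Learning*, 80(1):63–84, 2010.

[8] M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

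[9] A. Carè, M. C. Campi, and S. Garatti. Scenario approach with post-design certification of user-specified properties. arXiv:2602.15568, 2026.

[10] A. Carè, F. A. Ramponi, and M. C. Campi. A new classification algorithm with guaranteed sensitivity and specificity for medical applications. *IEEE Control Systems Letters*, 2018. DOI 10.1109/LCSYS.2018.2840427.

[11] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3):962–994, 2004.

[12] S. Garatti and M. C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

[13] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi, and M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553, 2026.

[14] N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *Proc. FOCS*, 2021.

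[15] D. Paccagnan and M. Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

[16] A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57(3):539–544, 2013.

[17] S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 31(2):355–366, 1999.
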